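# Linkage Detection Theorems for Estimation of Distribution Algorithms with Monotone Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mühlenbein and Höns conjectured that selected points reveal the interaction graph of an additively decomposed function (ADF) through their mutual information. We study this question when the chance of selection is an unknown nondecreasing function of the fitness. The ADF has $n$ binary variables, bounded order, bounded total coefficient weight per variable, and variance $\sigma^2=\Omega(n)$.

Suppose that selection from the uniform distribution raises no probability by more than a factor $e^{cn}$, for a small $c>0$, and that its intensity $I$ is not exponentially small. We prove that all but boundedly many low-order Walsh coefficients of the selected distribution are close to $I/\sigma$ times those of the function. Hence $O(n\ln n/I^2)$ selected points identify the interactions above a fixed size with $O(1)$ errors. For $o(n)$ errors we obtain a leading constant which is optimal for truncation with a subexponentially vanishing selected fraction.

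Under stronger selection the mutual information criterion fails. For graphs of bounded degree, a second polynomial algorithm still succeeds at all but $O(1)$ variables. This holds for truncation outside a set of thresholds of arbitrarily small relative length, and $O(\ln n)$ points then suffice. Each algorithm needs one tuning parameter that depends on the selection. In general the bounded number of errors cannot be reduced to zero.

**Keywords**

Estimation of distribution algorithms, linkage learning, truncation selection, tournament selection, Walsh coefficients, sample complexity

## 1 Introduction

An *Estimation of Distribution Algorithm* (EDA) selects good points, fits a graphical model to them, and draws the next population from this model (Mühlenbein and Paaß, 1996). The convergence theorems in Mühlenbein (2009) require a model which contains the interaction graph of the fitness function. Learning algorithms such as LFDA and BOA are not given this graph. They try to read it from the selected points.

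That this can be done is a conjecture of Mühlenbein and Höns (2005), restated and tested in section 6 of Mühlenbein (2009). It has two parts. First, after selection, interacting variables should have the largest mutual information. Second, the graph should therefore be detectable from data.

Under Boltzmann selection the data come from a Markov network, and the theory of learning such networks applies. But LFDA uses truncation selection and BOA uses tournament selection. The selected distribution is then in general no Markov network of the interaction graph. Even for a linear function, two variables can be dependent given all the others.

This paper treats selection by an unknown monotone function of the fitness. We assume bounded order, bounded weight per variable and linear variance, and we look for interactions above a fixed size.

- Under moderate selection from the uniform distribution, mutual information measures the pairwise Walsh coefficients, apart from boundedly many pairs. Counting parities finds the interactions with $O(1)$ errors from $O(n\ln n/I^2)$ points, where $I$ is the selection intensity.
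- Under strong selection the first part of the conjecture is false, even for pairwise functions. For bounded degree the second part remains true up to $O(1)$ variables, at most truncation thresholds. The same algorithm handles binary tournaments on a known non-uniform population in which a bit flip changes probabilities by a bounded factor.
- For truncation of at least half of the uniform population, the order of the sample size is optimal. The $O(1)$ errors are unavoidable.

Section 2 defines the setting and the main tool, the slack of a selected point. Sections 3 and 4 treat moderate and strong selection, and each ends with a discussion of earlier work. Section 5 gives the lower bounds. The two long proofs are in the appendices.

## 2 Selection and slack

Points are $x\in\{-1,1\}^n$, and $U$ is the uniform distribution. The point $x^i$ is $x$ with variable $i$ flipped, and $\Delta_if(x)=f(x)-f(x^i)$. A *cylinder* $C$ is the set obtained by fixing some variables, and $C^i=\{x^i:x\in C\}$. With $\chi_S(x)=\prod_{i\in S}x_i$, an ADF of order $k$ is, up to an additive constant,

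$$f(x)=\sum_{1\le|S|\le k}f_S\,\chi_S(x).$$

Its *interaction graph* joins $i$ and $j$ if $f_S\neq0$ for some $S\ni i,j$. This is the smallest graph among all additive decompositions of $f$. We write $\Gamma(i)$ for the neighbors of $i$, and $\Gamma[i]=\Gamma(i)\cup\{i\}$.

**Definition 1** *The class $\mathcal F(k,\gamma)$ consists of the ADFs of order at most $k$ with*

$$2\sum_{S\ni i}|f_S|\le1\ \text{ for all } i,\qquad \sigma^2:=\sum_Sf_S^2\ge\gamma n.$$

*Such a function has* step $h\le1$ *if $\gamma\le\Delta_if(x)\le h$ holds with probability at least $\gamma$ for uniform $x$ and $i$.*

The first condition fixes the unit of fitness. It gives $|\Delta_if|\le1$ and $\sum_S|f_S|\le n/2$. The sub-functions may overlap in any pattern.

Every $f\in\mathcal F(k,\gamma)$ has step 1. Indeed, $\Delta_if(x)$ is symmetrically distributed with mean square at least $4\gamma$. So $|\Delta_if(x)|\ge\gamma$ has probability at least $4\gamma-\gamma^2\ge2\gamma$.

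**Definition 2** *Let $q$ be a positive distribution and let $w:\mathbb R\to[0,\infty)$ be nondecreasing and right-continuous. The* selected distribution *is*

$$p(x)=q(x)\,w(f(x))/Z,$$

*where $Z>0$ normalizes. Its* strength *is $s=\ln\max_x p(x)/q(x)$. For $q=U$ we define the* intensity *$I=E_pf/\sigma$, and we put $\beta=I/\sigma$ and $p_S=E_p\chi_S$.*

The definition covers truncation, tournament, proportional and Boltzmann selection. It also covers any succession of them in an infinite population. Truncation to a fraction $\tau$ has $s\le\ln(1/\tau)$.

The data are $N$ independent points from $p$, without their fitness values. This model is exact for a fixed truncation threshold and for tournaments among fresh points. Unless stated otherwise, $q=U$.

**Definition 3** *The* slack *of a selected point $x$ is a random variable $\omega\in[0,\infty]$ with joint law*

$$P(x,\ \omega\ge t)=q(x)\,w(f(x)-t)/Z,\qquad t\ge0.$$

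*We put $\rho=P(\omega<1)$.*

The slack is the amount of fitness which the point could have lost and still been selected. For truncation at a threshold $\theta$ it is $f(x)-\theta$. For Boltzmann selection it is exponentially distributed. Similar auxiliary variables are used for sampling by Creutz (1983) and Neal (2003).

**Lemma 1 (Exchange)** *Let $D=f(x)-f(y)$. If the Borel sets $H$ and $H-D$ lie in $[0,\infty)$, then*

$$P(x,\ \omega\in H)/q(x)=P(y,\ \omega\in H-D)/q(y).$$

**Proof:** For $H=[a,b)$ both sides equal $\big(w(f(x)-a)-w(f(x)-b)\big)/Z$. These intervals determine the measures. ⋄

For $q=U$, definition 3 also gives

$$p(x)-p(y)=P(x,\ \omega<D)-P(y,\ \omega<-D).\tag{1}$$

Summing over the pairs $\{x,x^i\}$ for some $i\in S$ shows that $|p_S|\le\rho$. Therefore

$$I\sigma=\sum_Sf_S\,p_S\le\rho n/2.\tag{2}$$

## 3 Detection under moderate selection

### 3.1 A response theorem for Walsh coefficients

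**Theorem 1** *Fix $k,\gamma,h,r$ and $\epsilon>0$. There is $c>0$ such that the following holds for large $n$. Let $f\in\mathcal F(k,\gamma)$ have step $h$, and let the selection satisfy $s\le cn$ and $I\ge e^{-cn}$. Then every set $J$ of at most $r$ variables satisfies*

$$\sum_{\emptyset\ne S\subseteq J}\Big(\frac{p_S}{\beta}-f_S\Big)^2\le\frac{h^2}4+\epsilon.\tag{3}$$

The proof is in appendix A. The right side of (3) does not grow with $r$, which limits the number of bad coefficients.

**Corollary 1** *Fix $k,\gamma,h$ and $\epsilon>0$. For small enough $c$ and large $n$, the assumptions of theorem 1 imply that*

$$|p_S-\beta f_S|\le\epsilon\beta\tag{4}$$

*for all but at most $h^2/(4\epsilon^2)$ nonempty sets $S$ of size at most $k$.*

**Proof:** Let $K$ be the smallest integer with $K\epsilon^2>h^2/4$. The union of $K$ violating sets would contradict (3), applied with $r=kK$ and a sufficiently small error. ⋄

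There are no exceptions if $h<2\epsilon$. There are also none for concatenated traps and large $n$, because by symmetry one violating set would produce many.

We can now decide the first part of the conjecture. Let $MI(i,j)$ be the mutual information of $x_i$ and $x_j$ under $p$, in natural units.

**Corollary 2** *Let $k\ge2$ and $\epsilon>0$, let $f\in\mathcal F(k,\gamma)$ have step $h$, and let $s=o(n)$ and $I\ge e^{-o(n)}$. For large $n$, all but at most $h^2/\epsilon^2$ pairs satisfy*

$$\Big|\sqrt{2\,MI(i,j)}\big/\beta-|f_{\{i,j\}}|\Big|\le\epsilon.$$

**Proof:** The bounded difference inequality (McDiarmid, 1989) gives $p(f\ge t)\le e^{s-2t^2/n}$ for $t\ge0$. Hence $E_pf=o(n)$ and $\beta\to0$. By (3), $p_S=O(\beta)$ for $1\le|S|\le2$. Taylor expansion of the entropies gives $MI(i,j)=p_{\{i,j\}}^2/2+O(\beta^3)$. Now use corollary 1 with $\epsilon/2$. ⋄

Thus mutual information sees the pairwise Walsh coefficients. It misses parities of order three or more, a known difficulty for EDAs (Coffin and Smith, 2008). The remedy is to count all parities up to order $k$.

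### 3.2 Sample complexity

**WALSH-COUNT($\lambda$)**

- **STEP 1:** For $1\le|S|\le k$ compute the mean $\hat p_S$ of $\chi_S$ over the selected points.
- **STEP 2:** Report the sets with $|\hat p_S|\ge\lambda$.

The running time is $O(Nn^k)$. Fix $\alpha>0$. An *error* is a reported set with $f_S=0$, or an unreported set with $|f_S|\ge\alpha$.

**Theorem 2** *Fix $k\ge2$ and $\gamma,\alpha,\delta>0$. There is $c>0$ with the following property. Let $f\in\mathcal F(k,\gamma)$, $s\le cn$ and $I\ge e^{-cn}$, and put*

$$N_0=\frac{2\sigma^2\ln n}{\alpha^2I^2}.$$

*Let $\lambda$ be a suitable constant multiple of $\beta$. Then, with probability tending to one, WALSH-COUNT makes*

*(a) $o(n)$ errors if $N\ge(1+\delta)(k-1)N_0$;*

*(b) $O(1)$ errors if $N\ge(1+\delta)(1+\sqrt k)^2N_0$.*

**Proof:** Take $\epsilon$ small in terms of $\alpha,\delta,k$, and ignore the $O(1)$ sets violating (4). At most $n/(2\alpha)$ sets have $|f_S|\ge\alpha$, and there are at most $n^k$ sets in all. For $N\ge uN_0$, Hoeffding's inequality gives

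$$\mathrm{prob}\big(|\hat p_S-p_S|\ge v\alpha\beta\big)\le2n^{-uv^2}.$$

For (a) put $\lambda=(\alpha-2\epsilon)\beta$. A false report needs a deviation with $v=1-3\epsilon/\alpha$, and then $uv^2>k-1$. A miss needs one with $v=\epsilon/\alpha$. The expected number of errors is therefore $o(n)$, and Markov's inequality applies.

For (b) put $\lambda=\alpha\beta\sqrt k/(1+\sqrt k)$. Now $uv^2>k$ for false reports and $uv^2>1$ for misses. The union bound excludes both. ⋄

The selection method enters this bound only through its intensity.

### 3.3 Earlier work on population sizing

For additive traits, $p_{\{i\}}\approx\beta f_{\{i\}}$ is a classical approximation of quantitative genetics (Kimura and Crow, 1978). For linear threshold functions, Matulef et al. (2010) prove approximate proportionality with a small relative error. Theorem 1 allows interactions and a wide range of strengths, and it bounds the number of exceptions independently of $n$.

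Diakonikolas and Kane (2019) show that the low-order Walsh coefficients of a polynomial threshold function determine it up to a small fraction of the cube. This approximates the selected set, but it does not give the graph.

Pelikan et al. (2002) and Yu et al. (2007) derive population sizes from approximate models of separable problems. The latter paper predicts $\Theta(m\ln m)$ for $m$ sub-functions. Theorems 2 and 4 prove this order for truncation with a fixed fraction, and the upper bound allows overlapping sub-functions.

## 4 Detection under strong selection

### 4.1 Mutual information fails

The assumption $s\le cn$ cannot be dropped. The following graph is of a type studied by Bento and Montanari (2009).

**Example 1:** Let $f$ be a sum of $n/5$ disjoint copies of

$$\tfrac16(x_1+x_2)(x_3+x_4+x_5).$$

Take $w(t)=e^{bt}$ with $\cosh(b/3)=3$. Then $p(x_1=x_2)=27/28$, and

$$E_p\,x_1x_2=\tfrac{13}{14}>0.92,\qquad E_p\,x_1x_3=\tfrac{27}{28}\cdot\tfrac{\sqrt8}{3}<0.91.$$

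All single variables are uniform, so mutual information increases with the absolute correlation. Thus $n/5$ non-edges have larger mutual information than every edge.

For large $n$ the same holds under truncation at $\theta=E_pf$. By the conditional limit theorem (Cover and Thomas, 1991), the law of one block then converges to the above Boltzmann law.

### 4.2 The algorithm TWIN

One property holds at every strength: two bit flips which cost the same fitness have the same effect on selection. If a set $A$ contains the neighbors of $i$, then fixing $x_i$ and $x_A$ fixes the cost of flipping $i$. Usually many flips elsewhere have nearly the same cost. If $A$ misses a neighbor, the cost still varies with that neighbor, and distant flips cannot follow this variation.

In this section the interaction graph has degree at most $d$. We allow any known $q$ with

$$q(x^i)\le\Lambda\,q(x)\quad\text{for all }x,i.\tag{5}$$

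Examples are Bayesian networks of bounded degree whose conditional probabilities are bounded away from zero. So $q$ may be the model of a later generation.

For a cylinder $E$ which fixes $x_i$, put

$$R_i(E)=\sum_{x\in E}q(x)\,w(f(x^i))/Z=\sum_{y\in E^i}p(y)\,\frac{q(y^i)}{q(y)}.$$

The last expression is an expectation under $p$. Let $\hat R_i(E)$ be the corresponding sample mean. For $q=U$ it is the frequency of $E^i$.

**Definition 4** *A* move *at $i$ is a pair $(i,C)$, where the cylinder $C$ fixes $x_i$ and at most $d$ other variables. Moves are* disjoint *if they fix disjoint sets of variables. Disjoint moves $(i,C)$ and $(l,C')$ are* twins *if*

$$|\hat R_i(E)-\hat R_l(E)|\le\lambda$$

*for every cylinder $E\subseteq C\cap C'$ which fixes at most $4d+2$ variables.*

**TWIN($\lambda,T$)**

- **STEP 1:** For every move, greedily collect a maximal family of pairwise disjoint twins. Call the move *common* if this family has at least $T$ members.
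- **STEP 2:** Accept a set $A\not\ni i$ with $|A|\le d$ for $i$ if every assignment to $A$, together with some value of $x_i$, is a common move at $i$.
- **STEP 3:** Output the intersection $B_i$ of the sets accepted for $i$. If there is none, output $\emptyset$.

Call $j$ a *strong neighbor* of $i$ if $|f_S|\ge\alpha$ for some $S\ni i,j$. Variable $i$ is *solved* if $B_i$ contains all its strong neighbors and $B_i\subseteq\Gamma(i)$.

**Theorem 3** *Fix $d,k,\gamma,\alpha,\Lambda$. There are positive constants $L,T,K,c,c'$ such that the following holds for large $n$. Let $f\in\mathcal F(k,\gamma)$ have degree at most $d$, let $q$ satisfy (5), and let $\kappa$ be a number with*

$$2e^{-cn}\le\kappa\le P(L\le\omega<L+1).\tag{6}$$

*If $N\ge K\kappa^{-2}\ln(n/\delta)$, then with probability at least $1-\delta$ the algorithm TWIN$(c'\kappa,T)$ solves all but $K(1+\rho/\kappa)$ variables. It needs $Nn^{O(d)}$ operations and evaluations of ratios of $q$.*

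The proof is in appendix B. Condition (6) asks that some selected points pass with a moderate margin. Some condition is needed, since selecting only the optimum destroys the information about the graph. The next corollary, also proved in appendix B, verifies (6).

**Corollary 3** *Let $f$ and $q$ be as in theorem 3. In the following cases $\kappa$ can be chosen so that all but $O(1)$ variables are solved with probability at least $1-1/n$.*

*(a) Fix $\eta>0$. Let $q=U$, and truncate at any threshold $\theta\in[0,\max f]$ outside an excluded set of length at most $\eta n$. Then $N=O(n\ln n/I^2)$ suffices. Only thresholds with $s>cn$ are excluded, and for the remaining thresholds with $s>cn$, $N=O(\ln n)$ suffices.*

*(b) Let $q$ satisfy (5), and use binary tournament selection. Then $N=O(n^2\ln n)$ suffices.*

The interval in (a) has length $\Theta(n)$, so the excluded part is an arbitrarily small fraction of it. The constants depend on $\eta$.

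### 4.3 Earlier work on learning Markov networks

For Boltzmann distributions, Abbeel et al. (2006) learn factor graphs in polynomial time. Bresler et al. (2013) recover the graph by testing candidate neighborhoods under further conditioning, and TWIN borrows this scheme. Their test is conditional independence, which selection can destroy. Faster algorithms are due to Bresler (2015), Vuffray et al. (2016), and Klivans and Meka (2017). They also assume a Markov network.

Jayakumar et al. (2024) allow data which nearly satisfy detailed balance for a chain with a fixed Gibbs distribution. Chauhan and Panageas (2025) estimate the temperature of an Ising model under hard constraints. We know of no earlier graph recovery theorem for an unknown monotone $w$.

## 5 Limits of detection

The first example shows that errors cannot be avoided.

**Example 2:** Let $n$ be odd, let $K\alpha<1/2$, and put

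$$f=\tfrac12\sum_{i>2K}x_i+\alpha\sum_{j=1}^Kx_{2j-1}x_{2j}.$$

The first term takes values in $\mathbb Z+\frac12$. So truncation at $0$ selects the same points with and without the second term. No sample size reveals its $K$ edges.

Now let $n$ be even and $K=1$. Where the first term vanishes, $x_1x_2$ decides selection. Stirling's formula gives $p_{\{1,2\}}\sim1/(\sigma\sqrt{2\pi})$ and $\beta\sim2/(\sigma\sqrt{2\pi})$. For $J=\{1,2\}$ the left side of (3) tends to $(1/2-\alpha)^2$. Since $\alpha$ can be small, the constant $1/4$ in theorem 1 is best possible.

For the sample size, let $k\ge2$ and $n=km$. For a partition $\pi$ of the variables into blocks of size $k$, put $f_\pi=\frac12\sum_{S\in\pi}\chi_S$. These functions lie in $\mathcal F(k,1/(4k))$ and have degree $k-1$. We take $\alpha=1/2$.

**Theorem 4** *Fix $0<\delta<1$, let $\pi$ be uniformly random, and let $w$ have strength $s>0$ on these functions. Suppose that an algorithm sees only*

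$$N\le(1-\delta)\,\frac{(k-1)\,m\ln n}{s}\tag{7}$$

*selected points. Then it makes more than $\delta n/(4k)$ errors with probability tending to one, even if it knows $w$.*

**Proof:** We use a standard counting argument. There are $n!/(m!\,k!^m)=\exp((k-1)m\ln n-O(n))$ partitions. A fixed output is within $e_0=\delta n/(4k)$ errors of at most $(n^k+1)^{e_0}$ of them. Under every $\pi$, a sample has at most $e^{sN}$ times its uniform probability. The success probability is therefore at most

$$\exp\big(sN+\tfrac{\delta}{4}n\ln n-(k-1)m\ln n+O(n)\big).$$

This tends to zero, because $(k-1)m\ge n/2$. ⋄

Here $f_\pi/\sigma$ is a normalized sum of $m$ independent signs. For truncation with $2^{-m}\le\tau\le1/2$, the usual binomial tail estimates give $I^2=\Theta(s)$. So the order $n\ln n/I^2$ is optimal in this whole range.

If $\tau\to0$ and $\ln(1/\tau)=o(n)$, the same estimates give $I^2\sim2s$. Then $(k-1)N_0\sim(k-1)m\ln n/s$, and theorem 2(a) meets (7).

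**Summary:** For these functions and subexponentially vanishing $\tau$, recovery with $o(n)$ errors has a sharp threshold at $(k-1)m\ln n/\ln(1/\tau)$ selected points. Counting parities attains it.

## 6 Conclusion and Outlook

For the functions considered here, the mutual information part of the conjecture depends on the strength of selection. It holds for pairwise Walsh coefficients, up to boundedly many pairs, when $s=o(n)$ and $I$ is not exponentially small. It can fail when $s=\Theta(n)$. For bounded degree the graph remains detectable beyond this point, up to boundedly many variables.

The results are asymptotic. The proof of theorem 1 gives no explicit $c$, and the constants of TWIN are large. We have not analyzed the greedy network search of LFDA or BOA. It remains open whether strong selection can be handled for unbounded degree, and in time $O(Nn^k)$.

## A Proof of theorem 1

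If the theorem is false, there is a sequence of counterexamples with $n\to\infty$, $s=o(n)$ and $I\ge e^{-o(n)}$. We show that (3) holds along a subsequence.

By (2), $\rho\ge e^{-o(n)}$. So an event of uniform probability $e^{-\Omega(n)}$ has probability $o(\rho)$ under $p$.

**Lemma 2** *Along a subsequence there are numbers $\beta_0=\Theta(\rho)$ with the following property. For every fixed $T$ we have $P(\omega<T)=O(\rho)$, and*

$$\big|P(C,\ \omega<t)-\beta_0U(C)\,t\big|\le\beta_0U(C)\,h+o(\rho),\tag{8}$$

*uniformly over $0\le t\le T$ and over cylinders $C$ fixing at most $T$ variables.*

**Proof:** Pass to a subsequence on which the law of $\Delta_if(x)$, for uniform $x$ and $i$, converges weakly to a law $\nu$. Since $\nu([\gamma,h])\ge\gamma$, the support of $\nu$ contains a point $a\in[\gamma,h]$. Fix $0<\eta<a/2$ and put

$$\psi(t)=\max(0,\,1-|t-a|/\eta),\qquad \mu=\int\psi\,d\nu>0,\qquad A_\pm(x)=\frac1{\mu n}\sum_i\psi(\pm\Delta_if(x)).$$

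We have $E_UA_\pm\to1$ and $0\le A_\pm\le1/\mu$. Furthermore

$$\sum_i|\Delta_if(x)-\Delta_if(x^j)|\le4\sum_{S\ni j}|S|\,|f_S|\le2k,$$

so one flip changes $A_\pm$ by $O(1/n)$. By the bounded difference inequality, any fixed deviation of $A_\pm$ from 1 has uniform probability $e^{-\Omega(n)}$. Hence, uniformly over events $H$ in $(x,\omega)$,

$$E[A_\pm1_H]=(1+o(1))P(H)+o(\rho).\tag{9}$$

Let $C$ fix a bounded set $W$, and put $G_C(t)=P(C,\ \omega<t)$. For $i\notin W$, lemma 1 applied to the pairs $x,x^i$ gives

$$E\big[1_C\,\psi(\Delta_if)\,1\{\Delta_if\le\omega<t+\Delta_if\}\big]=E\big[1_C\,\psi(-\Delta_if)\,1\{\omega<t\}\big].$$

Summing over $i$ yields

$$\frac1{\mu n}\sum_iE\big[1_C\,\psi(\Delta_if)\,1\{\omega<t+\Delta_if\}\big]=b+E\big[1_CA_-1\{\omega<t\}\big]+O\Big(\frac{|W|}nP(\omega<t+1)\Big).\tag{10}$$

Here $b\le\rho/\mu$ is the value of the left side at $t=0$. The left side lies between the two numbers $E[1_CA_+1\{\omega<t+a\mp\eta\}]$.

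First take $W=\emptyset$. By (9) and (10),

$$P(\omega<t+a-\eta)\le(1+o(1))\big(P(\omega<t)+b\big)+o(\rho).$$

Iteration from $t=0$ gives $P(\omega<T)=O(\rho)$. For general $W$ we therefore obtain

$$G_C(t+a-\eta)-o(\rho)\le G_C(t)+b\le G_C(t+a+\eta)+o(\rho).\tag{11}$$

The functions $G_C/\rho$ are monotone and locally bounded. By Helly's theorem, every subsequence has a further one on which they converge pointwise to some $g$, with $g(0)=0$. Let $b_\eta$ be a limit point of $b/\rho$ along it. Iterating (11) gives

$$\Big(\frac t{a+\eta}-1\Big)b_\eta\le g(t)\le\Big(\frac t{a-\eta}+1\Big)b_\eta.$$

Also $b_\eta\le g(2a)$. Let $\eta\to0$ along values for which $b_\eta/a$ converges to some $\ell_C$. Then

$$|g(t)-\ell_Ct|\le\ell_Ca\qquad\text{for all }t\ge0.\tag{12}$$

For $W=\emptyset$, fix such a subsequence once and for all. Call the slope $\ell$ and put $\beta_0=\ell\rho$. In this case $g(1)=1$, so $\ell\ge1/2$.

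Now consider any sequence of sets $W$ of fixed size, and take limits for all $2^{|W|}$ cylinders together. For $j\in W$, lemma 1 gives $G_C(t)-G_C(1)\le G_{C^j}(t+1)$. Pass to the limit, divide by $t$ and let $t\to\infty$. This shows $\ell_C\le\ell_{C^j}$, so all the slopes are equal. They sum to $\ell$, hence $\ell_C=\ell\,U(C)$.

Every subsequential limit thus satisfies (12) with this slope. Since $a\le h$, this proves (8) for fixed $t$, uniformly in $C$. Uniformity in $t$ follows from monotonicity, using finer and finer finite grids. ⋄

**Lemma 3** *For $J$ of bounded size and $u\in\{-1,1\}^J$ put*

$$e(u)=2^{|J|}\,p(x_J=u)-\beta_0\,E_U[f\mid x_J=u].$$

*Then $\max e-\min e\le\beta_0h+o(\rho)$, uniformly in $J$.*

**Proof:** Fix $u,u'$. Let $y$ denote the variables outside $J$, and put $D(y)=f(u,y)-f(u',y)$. By (1),

$$p(x_J=u)-p(x_J=u')=P(x_J=u,\ \omega<D)-P(x_J=u',\ \omega<-D).\tag{13}$$

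The function $D$ may depend on many variables. We reduce their number by Maurey's sampling argument (Pisier, 1981).

The absolute Walsh coefficients of $D$ sum to at most $|J|$. So $D$ is a convex combination of functions $\pm|J|\chi_S$ with $|S|\le k$. The average of $M$ independent draws from this combination has mean square error at most $|J|^2/M$ at every $y$. Hence some outcome $D'$ satisfies

$$E_U(D-D')^2+E\big[(D-D')^2\mid\omega<|J|\big]\le2|J|^2/M.$$

It depends on at most $kM$ variables, and $|D'|\le|J|$.

Fix $\eta>0$. The event that $\omega<|J|$ and $|D-D'|>\eta$ has probability $O(\rho/(M\eta^2))$. Up to this error, (13) is at most

$$P(x_J=u,\ \omega<D'+\eta)-P(x_J=u',\ \omega<-D'-\eta).$$

Split this expression by the values of the variables of $D'$. On each part $D'+\eta$ is constant, and at most one of the two terms is nonzero. By (8) the expression is at most

$$2^{-|J|}\beta_0\,(E_UD'+\eta+h)+o(\rho).$$

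We have $|E_UD'-E_UD|\le|J|\sqrt{2/M}$, and $E_UD=E_U[f\mid x_J=u]-E_U[f\mid x_J=u']$. Let $n\to\infty$, then $M\to\infty$, then $\eta\to0$. This gives $e(u)-e(u')\le\beta_0h+o(\rho)$. ⋄

**Proof of theorem 1:** The Walsh coefficient of $e$ at a nonempty $S\subseteq J$ is $p_S-\beta_0f_S$. The variance of a function is at most a quarter of its squared range. Parseval's identity and lemma 3 give

$$\sum_{\emptyset\ne S\subseteq J}(p_S/\beta_0-f_S)^2\le h^2/4+o(1)\tag{14}$$

for every fixed bound on $|J|$.

It remains to identify $\beta_0$. Fix $\zeta>0$. As in corollary 1, (14) shows that $|p_S-\beta_0f_S|\le\zeta\beta_0$ for all but $O(1)$ sets of size at most $k$. For the remaining sets the difference is $O(\beta_0)$. Hence

$$|\beta-\beta_0|\,\sigma^2=\Big|\sum_Sf_S(p_S-\beta_0f_S)\Big|\le\zeta\beta_0n/2+O(\beta_0).$$

Since $\sigma^2\ge\gamma n$ and $\zeta$ is arbitrary, $\beta/\beta_0\to1$. So (14) implies (3) for large $n$ in the subsequence, a contradiction. ⋄

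## B Proofs of theorem 3 and corollary 3

Put $r=\lceil1/\alpha\rceil$ and $L=4d+2+2r(d+1)$. All constants depend only on $d,k,\gamma,\alpha,\Lambda$.

**Lemma 4** *There are $c,c_1>0$ such that, for large $n$, every cylinder $C$ fixing at most $L$ variables satisfies*

$$P(C,\ \omega<1)\ge c_1\big(P(L\le\omega<L+1)-e^{-cn}\big).\tag{15}$$

*If $s\le cn$, then also*

$$P(L\le\omega<L+1)\ge c_1(\rho-e^{-cn}).\tag{16}$$

**Proof:** Let $C$ fix the set $W$. Since $f$ has step 1, at least $\gamma n$ variables have $\max\Delta_if\ge\gamma$. Choose $m=\Omega(n)$ of them so that $W$ and the *blocks* $\Gamma[i]$ are pairwise disjoint and not joined by edges.

Given the variables outside the blocks, $f$ is a constant plus a sum of functions of single blocks. Each of these functions has range at least $\gamma$. Call a block *high* if it maximizes its function, and *low* if it minimizes it.

By (5) and the monotonicity of $w$, a block is high with $p$-probability at least $\xi=(2\Lambda)^{-d-1}$, given all other variables. So the number of high blocks dominates a binomial variable. For small $c$, at least $\xi m/2$ blocks are high except with probability $e^{-cn}$.

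Let $Q=\lceil(2L+1)/\gamma\rceil$. When $\xi m/2$ blocks are high, $Q$ randomly chosen blocks are all high with probability at least $(\xi/4)^Q$. So there is a fixed choice of $Q$ blocks for which the event

$$H=\{L\le\omega<L+1,\ \text{all }Q\text{ blocks are high}\}$$

has probability at least $(\xi/4)^Q\big(P(L\le\omega<L+1)-e^{-cn}\big)$.

We map $H$ into $\{x\in C,\ \omega<1\}$, keeping $f(x)-\omega$ constant. First set the variables of $W$ as in $C$. The slack is then in $[0,2L+1)$, and the blocks are still high. Next turn the $Q$ blocks into low ones, one bit at a time by a fixed rule, and stop as soon as the slack is below 1. This must happen, because the total loss is at least $Q\gamma$. The final slack is nonnegative, because one flip costs at most 1.

The map changes only variables in a fixed set of size $v\le L+Q(d+1)$. So it is at most $2^v$-to-one. By lemma 1 and (5), it changes the probability density by a factor of at most $\Lambda^v$. Thus $P(H)\le(2\Lambda)^vP(C,\ \omega<1)$, which gives (15).

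For (16) take $W=\emptyset$. Under $q$, each block is low with conditional probability at least $\xi$. For small $c$, fewer than $\xi m/2$ blocks are low with $q$-probability at most $e^{-2cn}$, hence with $p$-probability at most $e^{-cn}$. Repeat the argument, starting from $\omega<1$ and $Q$ low blocks. Turn them into high ones, and stop when the slack first reaches $L$ or more. It then lies in $[L,L+1)$. ⋄

A move $(i,C)$ is *pure* if $C$ fixes exactly $\Gamma[i]$. Then $\Delta_if$ is constant on $C$, and we call this constant the *value* of the move.

Put $M=(d+1)L+1$. A value $a$ is *supported* if, for each of the intervals $[a-\alpha/2,a]$ and $[a,a+\alpha/2]$, at least $M$ variables have a pure move with value in that interval. A variable is *regular* if the values of all its pure moves are supported.

At most $K_1=2M\lceil4/\alpha\rceil$ variables are irregular. To see this, cover $[-1,1]$ by $\lceil4/\alpha\rceil$ cells of length $\alpha/2$. In a given cell, let $a$ be the smallest value whose upper interval fails the condition. Every other such value in the cell lies in $[a,a+\alpha/2]$, so fewer than $M$ variables carry them. Lower intervals are treated in the same way.

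Put $c'=c_1/(4\Lambda^{2r+1})$ and $\lambda=c'\kappa$.

**Lemma 5** *Assume (6). Let $i,l$ be regular, and let $E$ fix at most $4d+2$ variables, including $\Gamma[i]\cup\Gamma[l]$. Let $\Delta_if=a$ and $\Delta_lf=b$ on $E$. If $b-a\ge2\alpha$, then $R_i(E)-R_l(E)\ge2\lambda$.*

**Proof:** By definition 3 and (5),

$$R_i(E)-R_l(E)=\sum_{x\in E}q(x)\,\frac{w(f(x)-a)-w(f(x)-b)}Z\ge\Lambda^{-1}P(E^i,\ \omega<b-a).$$

Choose $r$ pairs of pure moves with values $a_j\in[a,a+\alpha/2]$ and $b_j\in[b-\alpha/2,b]$. They can be chosen disjoint from each other and from the variables of $E$, because $L$ variables meet fewer than $M$ closed neighborhoods. We have $\alpha\le b_j-a_j\le b-a$.

Pair $j$ is *up* if its variables are set as in the two cylinders, except that the variable of the first move is flipped. It is *down* if the variable of the second move is flipped instead. Going from up to down flips two bits and lowers $f$ by exactly $b_j-a_j$.

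Let $C_j\subseteq E^i$ be the cylinder with the first $j$ pairs down and the others up. Put $t_j=\sum_{j'\le j}(b_{j'}-a_{j'})$, so that $t_0=0$ and $t_r\ge1$. By lemma 1,

$$P(C_0,\ t_j\le\omega<t_{j+1})\le\Lambda^{2r}P(C_j,\ \omega<b-a).$$

The $C_j$ are disjoint events. Summing over $0\le j<r$ gives

$$P(C_0,\ \omega<1)\le\Lambda^{2r}P(E^i,\ \omega<b-a).$$

The cylinder $C_0$ fixes at most $L$ variables. By (15) and (6), the left side is at least $c_1\kappa/2$. ⋄

**Proof of theorem 3:** Put $T=K_1+2d+2$. There are $n^{O(d)}$ statistics $\hat R_i(E)$, which gives the running time. Each is a mean of variables in $[0,\Lambda]$. By Hoeffding's inequality, all of them are within $\lambda/4$ of their expectations with probability at least $1-\delta$. Assume this from now on.

*The true neighborhood is accepted.* Let $F(t)=P(\omega<t)$. Give a pure move of value $a\ge0$ the color $\lfloor2F(a)/\lambda\rfloor$. There are at most $1+2\rho/\lambda$ colors. For disjoint pure moves $(i,C),(l,C')$ with values $0\le a\le b$, and for $E\subseteq C\cap C'$,

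$$0\le R_i(E)-R_l(E)=P(E,\ a\le\omega<b)\le F(b)-F(a).$$

So disjoint pure moves of the same color are twins.

Call a color *rare* if it occurs at no more than $T(d+1)^2$ variables. Only $O(1+\rho/\kappa)$ variables carry a rare color. Let $i$ be any other variable. Every assignment to $\Gamma(i)$, with a suitable value of $x_i$, is a pure move of nonnegative value.

This move and fewer than $T$ twins fix at most $T(d+1)$ variables. These meet at most $T(d+1)^2$ closed neighborhoods, so a further disjoint move of the same color exists. Every maximal family of twins therefore has at least $T$ members, and $\Gamma(i)$ is accepted.

*Accepted sets contain the strong neighbors.* Let $i$ be regular, and suppose that an accepted set $A$ misses a strong neighbor $j$. The function

$$\Delta_if(x)-\Delta_if(x^j)=4\sum_{S\ni i,j}f_S\chi_S(x)$$

has absolute value at least $4\alpha$ at some $x$, and then also at $x^i$. So we may assume that $x\in C$ for a common move $(i,C)$ which fixes exactly $A\cup\{i\}$.

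This move has $T$ pairwise disjoint twins $(l,C')$. At most $K_1$ of them have $l$ irregular, at most $d+1$ fix a variable of $\Gamma[i]$, and at most $d$ have $l\in\Gamma(j)$. Take a twin with none of these properties.

Let $E\subseteq C\cap C'$ also fix $\Gamma(i)$ as in $x$, and the remaining variables of $\Gamma(l)$ arbitrarily. Then $E$ and $E^j$ both lie in $C\cap C'$ and fix at most $4d+2$ variables. The value of $\Delta_lf$ is the same on both, while the values of $\Delta_if$ differ by at least $4\alpha$. So $|\Delta_if-\Delta_lf|\ge2\alpha$ on one of them.

By lemma 5, with $i$ and $l$ exchanged if necessary, the two estimates on that cylinder differ by at least $3\lambda/2$. This contradicts the definition of twins. Hence every regular variable without a rare color is solved. ⋄

**Proof of corollary 3:** Suppose first that $s\le cn$ and $\rho=\Omega(1/n)$. By (16) we may take $\kappa=c_1\rho/2$. This gives $O(1)$ exceptions with $N=O(\rho^{-2}\ln n)$.

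(b) Here $s\le\ln2$. Put $w(t)=q(f<t)+q(f\le t)$ at attained fitness values, and extend $w$ as a right-continuous step function which vanishes below $\min f$. Then $Z=1$ and $w(t)\le2q(f\le t)$. For independent $x,y$ from $q$,

$$\rho\ge1-2\,\mathrm{prob}\big(f(y)\le f(x)-1\big)=\mathrm{prob}\big(|f(x)-f(y)|<1\big)\ge\frac1{n+1}.$$

The last step holds because $n+1$ half-open unit intervals cover the range of $f$.

(a) For $\theta\ge0$ we have $E_pf\ge\frac12E_U|f|\ge\sigma^2/n\ge\gamma$. By (2), $\rho\ge2\gamma/n$ and $\rho\ge2I\sqrt{\gamma/n}$. This settles all thresholds with $s\le cn$.

Now let $s>cn$ and $\theta\le\max f-L$. Put $V(t)=|\{x:f(x)\ge t\}|$. Then

$$P(L\le\omega<L+1)=\frac{V(\theta+L)-V(\theta+L+1)}{V(\theta)}.$$

The edge isoperimetric inequality (Harper, 1964) states that at least $|B|\log_2(2^n/|B|)$ edges of the cube leave a set $B$. For $B=\{f\ge\theta+L\}$ this is at least $cn|B|$. Each such edge starts at a point with $f<\theta+L+1$, and each point has $n$ edges. So the numerator is at least $c\,V(\theta+L)$.

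Since $1\le V\le2^n$ on $[0,\max f]$,

$$\int_0^{\max f-L}\log_2\frac{V(\theta)}{V(\theta+L)}\,d\theta\le Ln.$$

The integrand is nonnegative, so it exceeds $2L/\eta$ on a set of length at most $\eta n/2$. Among the thresholds with $s>cn$, exclude this set and those above $\max f-L$. For all others the constant $\kappa=c\,2^{-2L/\eta}$ satisfies (6). This gives $O(1)$ exceptions with $N=O(\ln n)$, which is $O(n\ln n/I^2)$ because $I^2\le n/(4\gamma)$.

Finally, $\max f=\Theta(n)$. A uniform point has mean fitness 0 and, on average, $\Omega(n)$ low blocks in the sense of lemma 4. Making them high gains at least $\gamma$ each. ⋄
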